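\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Geom}{\mathrm{Geom}}
\allowdisplaybreaks[1]

\begin{document}
\title{A Short Proof of Li's One-Shot Lossy Compression Theorem via
Out-of-Order Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Li bounds finitely many expected costs of a one-shot lossy
source code, each nondecreasing in the description, in terms of a
conditionally geometric random variable. Its proof relies on the index
distribution of the Poisson functional representation. We give a short
self-contained proof that uses no Poisson process. We apply rejection
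sampling to an i.i.d.\ codebook, inspecting the codewords out of order,
and a single integral shows that the selected codeword and its index
have exactly the joint distribution in the theorem. The proof applies
whenever the stated bounds exist and are not $-\infty$, a condition
without which the theorem is false.
\end{abstract}

\section{Introduction}

In variable-length lossy source coding, an encoder describes a source $X$
by a message whose length may depend on $X$, and a decoder turns the
message into an approximation of $X$. For long memoryless blocks, the best
rate is the rate-distortion function $R(D)$ \cite{shannon}. The
fluctuations of the length around this limit were analyzed in
\cite{kontoyiannis}, and finite-blocklength bounds on the expected length
were given in \cite{kpv}.

One-shot codes, which compress a single source symbol, can be obtained
from channel simulation \cite{harsha}. The encoder selects a codeword from
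an i.i.d.\ codebook so that it follows a prescribed conditional
distribution $P_{Y|X}$, and sends its index. Li and El Gamal \cite{sfrl}
made this selection by the \emph{Poisson functional representation}, a
race between the points of a Poisson process (also see \cite{maddison}).
With the same construction, Li \cite[Theorem 1]{li} proved a general coding
theorem, in which the index is compared to a geometric random variable $J$
whose mean is one plus a likelihood ratio. The pointwise redundancy bounds
in \cite{li} are all derived from this theorem.

The proof in \cite{li} has four steps. First, the selected codeword has
the right distribution, by the mapping theorem for Poisson processes.
Second, its index is conditionally geometric. This is imported from Li and
Anantharam \cite{pml}, and requires the distribution of the number of
Poisson points that precede the winner. Third, this geometric distribution
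is stochastically dominated by that of $J$. Fourth, the random codebook is
removed by Carath\'eodory's theorem.

Recent work has shortened or sharpened the analysis of this construction,
while keeping the Poisson process. Yehudayoff \cite{yehudayoff} gives a
brief derivation of the conditional mean of the index for finite
alphabets. Tighter entropy bounds are obtained through the Mecke equation
in \cite{li26}, and through Campbell's formula in \cite{flamich}. Ordinary
rejection sampling is used in \cite{hill} to bound a conditional entropy,
but it requires a bounded likelihood ratio. We are not aware of an earlier
proof of \cite[Theorem 1]{li} that avoids Poisson processes.

In this paper, we replace the first three steps by one elementary
computation (Lemma~\ref{lem:select}). Each codeword is inspected once, at
a uniformly random time in a slot determined by its position and its value,
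and the first accepted codeword is sent. The codeword and its index then
have \emph{exactly} the distribution of $(Y,J)$. There are no points to
count and no distributions to compare. The computation uses only
independence, one-variable calculus and the inequality $\ln(1+z)\le z$.
The fourth step is that of \cite{sfrl,li}, and we include its proof. The
whole proof is in Section~\ref{sec:main}. Sections~\ref{sec:length}
and~\ref{sec:gw} record two by-products, a slightly sharper bound and the
Gray-Wyner extension in \cite{li}.

Two ideas in our selection rule are borrowed. Letting a codeword compete
at a time roughly equal to its index divided by its likelihood ratio comes
from \cite{sfrl,maddison}. Damping the acceptance probabilities so that
the survival probabilities multiply to an exponential comes from the
random-order contention resolution scheme of Lee and Singla
\cite[Theorem A.2]{leesingla}. It is also the classical way to realize
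given hazard rates by independent competing risks \cite{tsiatis}. What we
add is the choice of slots that turns this device into an exact sampler
with the required index distribution.

\subsection*{Notations}

We write $\log$ for the binary logarithm and $\ln$ for the natural
logarithm. The distribution $\Geom(p)$ has mass $p(1-p)^{k-1}$ at
$k\in\mathbb{Z}_{>0}$. Equality in distribution is written
$\stackrel{d}{=}$, and inequalities between vectors are entrywise.
Alphabets are Polish spaces, functions are measurable, and densities are
finite and jointly measurable in all their arguments.
Section~\ref{sec:main} uses the Polish assumption only to have such a
density, which is needed to state the theorem.

\section{Main Result\label{sec:main}}

A \emph{scheme} for a source $X\sim P_{X}$ on $\mathcal{X}$ is a stochastic
encoder $P_{K|X}$ producing a description $K\in\mathbb{Z}_{>0}$, together
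with a deterministic decoder $g:\mathbb{Z}_{>0}\to\mathcal{Y}$. Its
reconstruction is $\tilde{Y}=g(K)$. The two terminals share no randomness.
The theorem to be proved is the following.

\begin{thm}[{Li \cite[Theorem 1]{li}}]\label{thm:main}
Let $(X,Y)\sim P_{X}P_{Y|X}$, and let $Q_{Y}$ be a distribution with
$P_{Y|X}(\cdot|x)\ll Q_{Y}$ for $P_{X}$-almost every $x$. Write
$f_{x}:=\dd P_{Y|X}(\cdot|x)/\dd Q_{Y}$, and let
\[
J\,|\,\{X=x,Y=y\}\sim\Geom\big(1/(f_{x}(y)+1)\big).
\]
Let $\psi_{1},\ldots,\psi_{\ell}:\mathcal{X}\times\mathcal{Y}\times
\mathbb{Z}_{>0}\to\mathbb{R}$ be nondecreasing in their last argument, and
suppose the right-hand sides below exist and are not $-\infty$. Then some
scheme satisfies
\begin{equation}
\E\big[\psi_{i}(X,\tilde{Y},K)\big]\le\E\big[\psi_{i}(X,Y,\ell J)\big],
\qquad i=1,\ldots,\ell.\label{eq:main}
\end{equation}
\end{thm}

A right-hand side equal to $+\infty$ imposes no constraint. The exclusion
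of $-\infty$ is not written in \cite{li}, but the statement is false
without it.\footnote{Let $X$ be constant, let $P_{Y|X}=Q_{Y}$ be a
distribution on $\mathbb{Z}_{>0}$ with infinite mean, and take $\ell=1$,
$\psi_{1}(x,y,k)=-y\mathbf{1}\{k=1\}$. The right-hand side of
\eqref{eq:main} is $-\infty$, while the left-hand side is at least $-g(1)$.}

We first describe the selection rule for a single pair of distributions
$P\ll Q$, with $f:=\dd P/\dd Q$. For each $y$, cut the time axis
$(0,\infty)$ into \emph{slots}
\[
I_{k}(y):=\big((k-1)c(y),\,kc(y)\big],\quad k\in\mathbb{Z}_{>0},
\qquad\text{where}\quad c(y):=\ln\Big(1+\frac{1}{f(y)}\Big).
\]
If $f(y)=0$, take $c(y):=1$. In both cases $f(y)c(y)\le1$. Define
\[
h_{k}(t):=P\big(\{y:t\in I_{k}(y)\}\big),\qquad
G_{k}(t):=\exp\Big(-\int_{0}^{t}h_{k}(s)\,\dd s\Big).
\]
For each $y$, every $t>0$ lies in exactly one slot. Hence
$\sum_{k}h_{k}(t)=1$, and
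\begin{equation}
\prod_{k=1}^{\infty}G_{k}(t)=e^{-t}.\label{eq:prod}
\end{equation}

The codebook is $\bar{Y}_{1},\bar{Y}_{2},\ldots\stackrel{iid}{\sim}Q$.
Independently for each $k$, inspect $\bar{Y}_{k}$ at a time $\tau_{k}$
drawn uniformly from $I_{k}(\bar{Y}_{k})$, and accept it with probability
\[
f(\bar{Y}_{k})\,c(\bar{Y}_{k})\,G_{k}(\tau_{k})\le1.
\]
Let $T_{k}:=\tau_{k}$ if it is accepted, and $T_{k}:=\infty$ otherwise.
Select $K:=\mathrm{argmin}_{k}T_{k}$, with $K:=1$ if there is no unique
minimizer.

\begin{lem}[Out-of-order rejection sampling]\label{lem:select}
Let $Y\sim P$ and $J\,|\,\{Y=y\}\sim\Geom(1/(f(y)+1))$. Then
$(\bar{Y}_{K},K)\stackrel{d}{=}(Y,J)$.
\end{lem}

\begin{IEEEproof}
The pairs $(\bar{Y}_{k},T_{k})$ are independent, and for finite $t$,
\begin{align}
\Prob(\bar{Y}_{k}\in\dd y,\,T_{k}\in\dd t)
&=Q(\dd y)\cdot\frac{\mathbf{1}\{t\in I_{k}(y)\}\,\dd t}{c(y)}
\cdot f(y)c(y)G_{k}(t)\nonumber\\
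&=\mathbf{1}\{t\in I_{k}(y)\}\,G_{k}(t)\,\dd t\,P(\dd y).\label{eq:pair}
\end{align}
Integrating out $y$ shows that $T_{k}$ has density $h_{k}G_{k}$ on
$(0,\infty)$. Since $G_{k}$ is absolutely continuous with
$G_{k}'=-h_{k}G_{k}$ almost everywhere and $G_{k}(0)=1$, we get
\begin{equation}
\Prob(T_{k}>t)=G_{k}(t).\label{eq:surv}
\end{equation}
Let $E_{k}$ be the event that $T_{k}<T_{j}$ for all $j\ne k$. For every
measurable set $A$,
\begin{align*}
\Prob(E_{k},\,\bar{Y}_{k}\in A)
&\stackrel{(a)}{=}\int_{A}\int_{I_{k}(y)}G_{k}(t)\prod_{j\ne k}G_{j}(t)
\,\dd t\,P(\dd y)\\
&\stackrel{(b)}{=}\int_{A}\int_{I_{k}(y)}e^{-t}\,\dd t\,P(\dd y)\\
&\stackrel{(c)}{=}\Prob(J=k,\,Y\in A),
\end{align*}
where (a) is by \eqref{eq:pair}, \eqref{eq:surv} and independence, and
(b) is by \eqref{eq:prod}. For (c), the inner integral is the mass of
$\Geom(1-e^{-c(y)})$ at $k$, and $1-e^{-c(y)}=1/(f(y)+1)$ whenever
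$f(y)>0$, which holds $P$-almost surely. Taking $A=\mathcal{Y}$, the
probabilities of the disjoint events $E_{k}$ sum to $1$. Hence
$\{K=k\}$ and $E_{k}$ differ by a null set, and the lemma follows.
\end{IEEEproof}

\medskip

To remove the random codebook, we use the following standard form of
Carath\'eodory's theorem, as in \cite{sfrl,li}.

\begin{lem}\label{lem:cara}
Let $V$ be an integrable random vector that lies almost surely in
$\mathcal{S}\subseteq\mathbb{R}^{\ell}$. Then there are
$v_{1},\ldots,v_{\ell}\in\mathcal{S}$ and weights
$w_{1},\ldots,w_{\ell}\ge0$ summing to $1$ with
$\sum_{j}w_{j}v_{j}\le\E[V]$.
\end{lem}

\begin{IEEEproof}
We first show that $b:=\E[V]$ is in the convex hull of $\mathcal{S}$, by
induction on the dimension of the affine hull $H$ of $\mathcal{S}$. We have
$b\in H$, which settles dimension $0$. If $b$ were outside the convex hull,
a separating hyperplane would give a nonconstant affine function $\lambda$
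on $H$ with $\lambda(b)=0$ and $\lambda\ge0$ on $\mathcal{S}$. As
$\E[\lambda(V)]=0$, the vector $V$ would lie almost surely in the
lower-dimensional set $\mathcal{S}\cap\{\lambda=0\}$, and the induction
hypothesis gives a contradiction.

Now take a convex combination $\sum_{j=1}^{m}w_{j}v_{j}\le b$ of points of
$\mathcal{S}$ with $m$ minimal. If $m>\ell$, there is a nonzero
$z\in\mathbb{R}^{m}$ such that $\sum_{j}z_{j}=0$ and the first $\ell-1$
entries of $\sum_{j}z_{j}v_{j}$ vanish. Choose the sign of $z$ so that the
last entry is at most $0$. Moving $w$ in the direction $z$ until a weight
reaches $0$ contradicts minimality. Hence $m\le\ell$, and we pad with zero
weights.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $b_{i}$ be the right-hand side of \eqref{eq:main}. Replacing $\psi_{i}$
by $0$ whenever $b_{i}=+\infty$, we may assume $b\in\mathbb{R}^{\ell}$.
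Draw a codebook $\mathfrak{C}=(\bar{Y}_{k})_{k}$ i.i.d.\ from $Q_{Y}$,
independently of $X$, and select $K$ by the rule above with
$P=P_{Y|X}(\cdot|X)$ and $Q=Q_{Y}$. The formulas in the rule are jointly
measurable, so they define a conditional distribution
$P_{K|X,\mathfrak{C}}$. By Lemma~\ref{lem:select},
$(X,\bar{Y}_{K},K)\stackrel{d}{=}(X,Y,J)$. By Fubini's theorem, the vector
$v(\mathfrak{c})$ with entries
\[
v_{i}(\mathfrak{c}):=\E\big[\psi_{i}(X,\bar{Y}_{K},\ell K)\,\big|\,
\mathfrak{C}=\mathfrak{c}\big]
\]
is well defined and finite for almost every $\mathfrak{c}$, and
$\E[v(\mathfrak{C})]=b$. Lemma~\ref{lem:cara} gives such codebooks
$\mathfrak{c}_{1},\ldots,\mathfrak{c}_{\ell}$ and weights $w_{j}$ with
$\sum_{j}w_{j}v(\mathfrak{c}_{j})\le b$.

The encoder picks $j$ with probability $w_{j}$ independently of $X$, draws
$K$ from $P_{K|X,\mathfrak{C}}(\cdot|X,\mathfrak{c}_{j})$, and sends the
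description $K':=\ell(K-1)+j$. The decoder recovers $(j,K)$ from $K'$, and
outputs the $K$-th entry of $\mathfrak{c}_{j}$. Since $K'\le\ell K$ and
$\psi_{i}$ is nondecreasing,
$\E[\psi_{i}(X,\tilde{Y},K')]\le\sum_{j}w_{j}v_{i}(\mathfrak{c}_{j})\le
b_{i}$ for every $i$.
\end{IEEEproof}

\section{Expected Length\label{sec:length}}

The selection rule is valid for any slot length $c>0$ with $fc\le1$, and
the proof of Lemma~\ref{lem:select} then gives the index distribution
$\Geom(1-e^{-c(y)})$. The longest allowed slots, $c=1/f$ on $\{f>0\}$, give
the following result with no other change to the proof.

\begin{thm}\label{thm:sharp}
Theorem~\ref{thm:main} remains true if $J$ is replaced, in both the
hypothesis and the conclusion, by $J^{*}$, where
\[
J^{*}\,|\,\{X=x,Y=y\}\sim\Geom\big(1-e^{-1/f_{x}(y)}\big).
\]
\end{thm}

Since $1-e^{-1/f}\ge1/(f+1)$, the variable $J^{*}$ is stochastically smaller
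than $J$ given $(X,Y)$. For example, it lowers the constant $2.01$ in
\cite[Corollary 3]{li} to $1.67$.

\begin{cor}[Expected length without the prefix-free condition]
Let $d:\mathcal{X}\times\mathcal{Y}\to[0,\infty)$ and $D\in\mathbb{R}$, and
suppose $R(D):=\inf_{P_{Y|X}:\,\E[d(X,Y)]\le D}I(X;Y)$ is finite. Then some
scheme has $\E[d(X,\tilde{Y})]\le D$ and
\[
\E[\log K]\le R(D)+1.67.
\]
The same bound holds for the expected length of the binary expansion of
$K$ with its leading $1$ removed.
\end{cor}

\begin{IEEEproof}
Choose $P_{Y|X}$ with $\E[d(X,Y)]\le D$ and $I(X;Y)\le R(D)+0.005$. As
$I(X;Y)$ is finite, we may take $Q_{Y}=P_{Y}$. The variable $Z:=1/f_{X}(Y)$
satisfies $\E[Z]\le1$ and $\E[-\log Z]=I(X;Y)$. The function
\[
\phi(z):=\log\frac{z}{1-e^{-z}}=-\log\int_{0}^{1}e^{-zs}\,\dd s
\]
is increasing, and is concave by H\"older's inequality. Applying Jensen's
inequality twice,
\[
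\E[\log J^{*}]\le\E\big[\log\E[J^{*}|X,Y]\big]=I(X;Y)+\E[\phi(Z)]
\le I(X;Y)+\phi(1),
\]
where $\phi(1)=\log(e/(e-1))<0.662$. Now apply Theorem~\ref{thm:sharp} with
$\psi_{1}(x,y,k)=d(x,y)$ and $\psi_{2}(x,y,k)=\log k$. The factor $\ell=2$
adds one bit. The shortened expansion has length $\lfloor\log K\rfloor$.
\end{IEEEproof}

\section{Lossy Gray-Wyner System\label{sec:gw}}

In a \emph{Gray-Wyner scheme}, a stochastic encoder maps $(X_{1},X_{2})$ to
descriptions $K_{0},K_{1},K_{2}\in\mathbb{Z}_{>0}$, and the reconstruction
$\tilde{Y}_{m}$ is a function of $(K_{0},K_{m})$ for $m=1,2$. The proof of
the next result in \cite{li} rescales and re-sorts two further Poisson
processes. Here an ordinary superposition codebook is enough.

\begin{thm}[{Li \cite[Theorem 9]{li}}]
Let $(X_{1},X_{2},U,Y_{1},Y_{2})\sim P_{X_{1},X_{2}}P_{U|X_{1},X_{2}}
P_{Y_{1}|X_{1},U}P_{Y_{2}|X_{2},U}$, and suppose that the densities in
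\[
F_{0}:=\frac{\dd P_{U|X_{1},X_{2}}(\cdot|X_{1},X_{2})}{\dd P_{U}}(U),\qquad
F_{m}:=\frac{\dd P_{Y_{m}|X_{m},U}(\cdot|X_{m},U)}
{\dd P_{Y_{m}|U}(\cdot|U)}(Y_{m}),\quad m=1,2,
\]
exist almost surely. Given these five variables, let $J_{0},J_{1},J_{2}$ be
independent with $J_{m}\sim\Geom(1/(F_{m}+1))$. Let
$\psi_{1},\ldots,\psi_{\ell}$ be real functions, nondecreasing in each of
their last three arguments, such that the right-hand sides below exist and
are not $-\infty$. Then some Gray-Wyner scheme satisfies, for every $i$,
\[
\E\big[\psi_{i}(X_{1},X_{2},\tilde{Y}_{1},\tilde{Y}_{2},K_{0},K_{1},K_{2})
\big]\le\E\big[\psi_{i}(X_{1},X_{2},Y_{1},Y_{2},\ell J_{0},J_{1},J_{2})\big].
\]
\end{thm}

\begin{IEEEproof}
Independently of the source, draw $\bar{U}_{k}\stackrel{iid}{\sim}P_{U}$,
and then conditionally independent
$\bar{Y}_{m,k,n}\sim P_{Y_{m}|U}(\cdot|\bar{U}_{k})$ for $m=1,2$ and
$k,n\ge1$. Select $K_{0}$ from $(\bar{U}_{k})_{k}$ by the rule of
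Section~\ref{sec:main} with $P=P_{U|X_{1},X_{2}}(\cdot|X_{1},X_{2})$, and
let $\tilde{U}:=\bar{U}_{K_{0}}$. This selection does not look at the
$\bar{Y}_{m,k,n}$. Hence, given $(X_{1},X_{2},\tilde{U},K_{0})$, the two
sequences $(\bar{Y}_{m,K_{0},n})_{n}$ are independent, and each is i.i.d.\
from $P_{Y_{m}|U}(\cdot|\tilde{U})$. Select $K_{m}$ from the $m$-th sequence
with $P=P_{Y_{m}|X_{m},U}(\cdot|X_{m},\tilde{U})$, using fresh randomness
each time, and let $\tilde{Y}_{m}$ be the selected codeword. By
Lemma~\ref{lem:select},
\[
(X_{1},X_{2},\tilde{Y}_{1},\tilde{Y}_{2},K_{0},K_{1},K_{2})
\stackrel{d}{=}(X_{1},X_{2},Y_{1},Y_{2},J_{0},J_{1},J_{2}).
\]
As in the proof of Theorem~\ref{thm:main}, apply Lemma~\ref{lem:cara} to the
expected costs given the codebook, with $\ell K_{0}$ in place of $K_{0}$.
This gives $\ell$ codebooks and their weights. The encoder tells both
decoders its choice $j$ by sending $\ell(K_{0}-1)+j\le\ell K_{0}$ as the
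common description.
\end{IEEEproof}

\end{document}
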